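# Sharp Thresholds for Optimal Combination Policies in Social Learning with Unknown Gaussian Noise Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the observations in social learning are noisy, the combination policy that maximizes the error exponent depends on the noise levels. This work determines when the same exponent can be reached without knowing them. We consider geometric pooling of independent scalar Gaussian observations whose variances exceed their nominal values by unknown amounts. Let $\Gamma$ be the largest nominal Chernoff information of one agent for one pair of hypotheses. We construct a policy in which each agent sets its weights from its own data. On every strongly connected graph with self-loops, it reaches the known-noise exponent under every hypothesis and noise profile, provided that $\Gamma\le 1/4$ for two hypotheses, or $\Gamma\le\Gamma_\star$ for three or more. Here $\Gamma_\star=0.1906\ldots$ is the positive root of $e^{4\Gamma}=1+6\Gamma$. Neither constant can be increased. Above $1/4$, there are models in which every decision rule falls short. Above $\Gamma_\star$, for three or more hypotheses, there are models in which every combination policy whose weights average out the noise falls short, even if it sees all agents' data. Since one recursion per pair of hypotheses succeeds up to $1/4$, the loss between the two thresholds is caused by using a single policy for all hypotheses.**

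***Index Terms*—social learning, combination policy, error exponent, unknown noise, large deviations.**

## I. Introduction

Social learning (SL) allows a network of agents to identify an unknown state from streaming data without a fusion center. Each agent updates a belief vector by Bayes' rule and then pools it with the beliefs of its neighbors, either arithmetically [1] or geometrically [2]–[4]. The pooling weights form the *combination policy*. Under geometric pooling, its Perron vector determines how much the data of each agent count in the long run.

Hu, Kayaalp, and Sayed [5] asked which policy maximizes the *error exponent*, the rate at which the probability of a wrong decision decays. Building on [6], [7], they bounded this exponent over all fixed policies and derived a condition that any Perron vector reaching the bound must satisfy. Their example of a gain over doubly-stochastic policies has Gaussian observations corrupted by additional noise. There, it is optimal to make the centrality of each agent inversely proportional to the factor by which its variance is inflated.

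This design requires the noise levels, and agents that knew them could simply correct their likelihood models. Can a network reach the optimized exponent when the noise levels are unknown? Can each agent find its weights on its own? Is tuning the combination policy as powerful as redesigning the decision rule?

The natural approach is to weight by inverse estimated variances, as is common in estimation [8], [9]. However, error exponents are governed by rare events, and a misleading variance estimate can be far more likely than a decision error with known variances. Section IV shows that this approach can reduce the exponent of $K$ agents from order $K$ to at most order $\log K$.

For known models, the gap between decentralized and centralized decisions is studied in [6], [10], [11]. For unknown nuisance parameters, Rukhin [12] gave conditions under which one centralized rule attains the optimal exponent for each parameter value; see also [13] and the competitive minimax theory of Feder and Merhav [14]. Those works allow arbitrary functions of the data. A combination policy is much more restricted: it can only average the agents' mismatched log-likelihood ratios, with weights that sum to one and are shared by all hypotheses.

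In this work, we answer the three questions for the noisy Gaussian model of [5] with $M$ hypotheses. The table gives the largest bound on the individual nominal Chernoff informations that guarantees, for all models and network sizes, that the known-noise exponent is reachable under every hypothesis.

| Class of strategies | $M=2$ | $M\ge3$ |
|---|---|---|
| Arbitrary decision rules | $1/4$ | $1/4$ |
| Non-selective combination policies | $1/4$ | $\Gamma_\star=0.1906\ldots$ |

A policy is *non-selective* if its weights average out the noise instead of picking samples according to their values (Definition 2). This class contains every slowly varying policy with self-weights bounded away from zero. Our main results are the explicit local policy that achieves the second row (Theorem 1) and the matching converse for $M\ge3$ (Theorem 3). The converse at $1/4$ (Theorem 2) applies the two-point argument underlying [12], [14].

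Notation: $G(m,\sigma^2)$ is the Gaussian distribution, $D_{\mathsf{KL}}$ is the Kullback–Leibler divergence, $\mathbb 1$ is the all-ones vector, and $y_+=\max\{y,0\}$. Logarithms are natural. We write $h(r)=r-1-\log r$. Since $h(r)=\int_1^r (y-1)y^{-1}dy$, we have $2\max\{1,r\}h(r)\ge(r-1)^2$.

## II. Problem Formulation

### A. Observation Models

There are $K$ agents and a set $\Theta=\{\theta_1,\dots,\theta_M\}$ of hypotheses. After dividing its observations by their nominal standard deviation, agent $k$ uses the likelihood models $L_k(\cdot|\theta)=G(m_k(\theta),1)$.

**Assumption 1.** *Under the true hypothesis $\theta$, the observations $\xi_{k,i}\sim G(m_k(\theta),1/w_k)$ are independent over agents $k$ and times $i$. The vector $w\in(0,1]^K$ is unknown. Any two hypotheses have different means at some agent.* □

The noise level of [5] is $\varepsilon_k=1/w_k-1$. We denote by $P_{\theta,w}$ the joint law of the $K$ observations at one time. For a pair $\theta\ne\theta'$, usually omitted from the notation, let

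$$d_k=\frac{m_k(\theta)-m_k(\theta')}{2},\qquad c_k=\frac{m_k(\theta)+m_k(\theta')}{2},\qquad\text{and set}\quad \Gamma=\max_{k,\theta,\theta'}\frac{d_k^2}{2}. \tag{1}$$

The quantity $d_k^2/2$ is the Chernoff information between $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta')$.

### B. Social Learning Rule

The agents run the geometric rule with left-stochastic matrices $A_i=[a_{\ell k,i}]$ supported on a directed graph:

$$\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta), \tag{2}$$

$$\mu_{k,i}(\theta)\propto\prod_{\ell}\psi_{\ell,i}(\theta)^{a_{\ell k,i}}. \tag{3}$$

A *combination policy* specifies each $A_i$ as a function of the observations up to time $i$. It may depend on the graph and the likelihood models, but not on the true hypothesis or on $w$. It is *local* if column $k$ uses no observations other than those of agent $k$.

**Assumption 2.** *The graph is strongly connected, every agent has a self-loop, and the initial beliefs are deterministic and positive.* □

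Such a graph supports a primitive doubly-stochastic matrix $A^0$ with positive diagonal. For example, one can average the identity and the permutation matrices of the simple cycles. We fix one such $A^0$.

The nominal log-likelihood ratio of $\theta$ against $\theta'$ is $x_{k,i}=2d_k(\xi_{k,i}-c_k)$. By (2)–(3), the log-belief ratio $\lambda_{k,n}=\log[\mu_{k,n}(\theta)/\mu_{k,n}(\theta')]$ equals

$$\lambda_{k,n}=\sum_\ell g^{k,n}_{\ell,1}\lambda_{\ell,0}+\sum_{i=1}^n\sum_\ell g^{k,n}_{\ell,i}\,x_{\ell,i},\qquad g^{k,n}_{\ell,i}=[A_iA_{i+1}\cdots A_n]_{\ell k}. \tag{4}$$

The *effective weights* $g^{k,n}_{\ell,i}$ are nonnegative, sum to one over $\ell$, and are the same for all pairs of hypotheses.

### C. Decision Making Rule

Each agent selects the hypothesis with the largest belief, and ties count as errors. As in [5], the error probability $p_{k,n}(\theta,w)$ of agent $k$ at time $n$ is conditioned on the true hypothesis. The error exponent is

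$$\mathcal E_\theta(w)=\min_k\ \liminf_{n\to\infty}-\frac1n\log p_{k,n}(\theta,w). \tag{5}$$

We use the same notation for an arbitrary *decision rule*, whose decisions at time $n$ may be any functions of all observations up to that time.

For this model, the upper bound of [5, Theorem 1] on the exponent of fixed policies is

$$\bar\Phi_\theta(w)=\min_{\theta'\ne\theta}\Phi_{\theta\theta'}(w),\qquad \Phi_{\theta\theta'}(w)=\frac12\sum_k w_kd_k^2. \tag{6}$$

When $w$ is known, the Perron vector $\pi\propto w$ attains (6), because $\sum_kw_kx_{k,i}$ is the true log-likelihood ratio. Thus (6) is also the exponent of the centralized maximum-likelihood rule with known noise.

**Definition 1.** *A policy or decision rule is oracle-optimal if $\mathcal E_\theta(w)\ge\bar\Phi_\theta(w)$ for all $\theta\in\Theta$ and all $w\in(0,1]^K$.* □

## III. Main Results

Let $\beta$ be the unique positive root of $e^{2\beta}=1+3\beta$. Evaluating both sides shows that $0.38<\beta<0.39$. We define

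$$\Delta=\sqrt\beta,\qquad\Gamma_\star=\frac\beta2,\qquad \Gamma_M=\begin{cases}1/4,&M=2,\\ \Gamma_\star,&M\ge3.\end{cases} \tag{7}$$

### A. A Local Oracle-Optimal Policy

We divide time into blocks $b=1,2,\dots$. Block $b$ consists of a *silent phase* of $N_b=(b+1)^2$ steps, in which $A_i=I$, followed by an *exchange phase* of $b$ steps.

Let $\bar\xi_k$ and $v_k$ be the empirical mean and variance, both normalized by $N_b$, of the observations of agent $k$ in the silent phase. Let $\rho_k$ be the distance from $\bar\xi_k$ to the interval $\mathcal I_k=[\min_\theta m_k(\theta),\max_\theta m_k(\theta)]$. With $\tau_b=1/\log(b+2)$, the agent computes

$$e_k=\begin{cases}(\bar\xi_k-c_k)^2,&M=2,\\ \rho_k(\rho_k+\Delta),&M\ge3,\end{cases} \tag{8}$$

$$S_k=v_k+e_k,\qquad \hat w_k=\max\{\tau_b,\min\{1,1/S_k\}\}. \tag{9}$$

Throughout the exchange phase, it uses the weights

$$a_{\ell k}=\frac{\tau_b}{\hat w_k}\,a^0_{\ell k}\quad(\ell\ne k),\qquad a_{kk}=1-\frac{\tau_b}{\hat w_k}(1-a^0_{kk}). \tag{10}$$

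The resulting matrix $A^{(b)}$ is left-stochastic, and $A^{(b)}\hat w=\hat w+\tau_b(A^0-I)\mathbb 1=\hat w$. Its Perron vector is therefore $\hat\pi=\hat w/\sum_k\hat w_k$. The policy is local, and only beliefs are exchanged.

The term $e_k$ limits the influence of a block with a small empirical variance and an extreme mean. For $M=2$, $S_k$ is the second moment about the midpoint, as in self-normalized statistics [15].

To cover all values of $\Gamma$, let $\bar w=\min\{1,\Gamma_M/\Gamma\}$. If $\bar w<1$, the agents evaluate (8)–(9) after multiplying their observations and means by $\sqrt{\bar w}$. The recursion (2)–(3) is never modified.

**Theorem 1.** *Under Assumptions 1–2, the policy (8)–(10) satisfies, for every $\theta$ and $w$,*

$$\mathcal E_\theta(w)\ \ge\ \min_{\theta'\ne\theta}\frac12\sum_k\min\{w_k,\bar w\}\,d_k^2\ \ge\ \bar w\,\bar\Phi_\theta(w). \tag{11}$$

*In particular, it is oracle-optimal whenever $\Gamma\le\Gamma_M$.*

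The condition $\Gamma\le\Gamma_M$ concerns one agent at a time, so the exponent of the network can be arbitrarily large. The proof rests on two deterministic inequalities. The thresholds arise in the first.

**Lemma 1.** *Let $\Gamma\le\Gamma_M$. There is a $\kappa>0$, depending only on $M$, such that for every agent, every pair of hypotheses, every value of $z_k=\bar\xi_k-c_k$, and every $r>0$,*

$$2\max\{1,r\}h(r)+2rz_k^2+2(1-r)e_k\ \ge\ \Big(\kappa|d_kz_k|+\frac{|r-1|}{\kappa}\Big)^2. \tag{12}$$

*Proof.* We drop the index $k$ and write $d=|d_k|$, $z=|z_k|$, and $u=|r-1|$.

If $M=2$, then $e=z^2$ and the left side is at least $u^2+2z^2$. With $\kappa^2=2$, the right side is at most $4d^2z^2+u^2$. The claim follows from $d^2\le1/2$.

Now let $M\ge3$, and put

$$\kappa^2=\frac3{1+3\beta},\qquad u_\star=\kappa^2\beta,\qquad \nu=2-u_\star .$$

Then $\kappa>1$ and $1<\nu<2$. We also have

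$$(1-\kappa^{-2})\,\nu\ge\beta, \tag{13}$$

because this is equivalent to $18\beta^2+3\beta\le4$, which holds for $0<\beta<0.39$. The interval $\mathcal I$ contains $[c-d,c+d]$ and has length at most $2\Delta$. Hence

$$d\le\Delta,\qquad z-(2\Delta-d)\le\rho\le(z-d)_+ .$$

*Case $r\ge1$.* Since $\kappa^2d^2\le u_\star$, the left side of (12) minus the right side is at least

$$(1-\kappa^{-2})u^2+\nu z^2-2u\,(e-z^2+dz).$$

We have $e\le z(z-d+\Delta)$. This is clear if $\rho=0$, and otherwise it follows from $\rho\le z-d$. The difference is thus at least $(1-\kappa^{-2})u^2+\nu z^2-2\Delta uz$, which is nonnegative by (13).

*Case $r<1$.* Put $s=dz/\beta$, so that $z^2\ge\beta s^2$. Moreover,

$$\beta s=dz\le d\rho+d(2\Delta-d)\le\Delta\rho+\beta .$$

This gives $\rho\ge\Delta(s-1)_+$ and hence $e\ge\beta s(s-1)_+$. The difference of the two sides of (12) is therefore at least

$$J(s,u)=u^2f(u)+\beta\big[(\nu-2u)s^2-2us+2us(s-1)_+\big], \tag{14}$$

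where

$$f(u)=\frac{2h(1-u)}{u^2}-\kappa^{-2}=1-\kappa^{-2}+\sum_{j\ge1}\frac{2u^j}{j+2}.$$

We show in three steps that $J(s,u)\ge0$ for $s\ge0$ and $0<u<1$.

(i) *Let $s=1$.* The function $J(1,u)=2h(1-u)-u^2/\kappa^2+\beta(\nu-4u)$ is convex because $\kappa>1$. We have $u_\star/(1-u_\star)=3\beta$, so its derivative at $u_\star$ is $6\beta-2\beta-4\beta=0$. By the definition of $\beta$,

$$h(1-u_\star)=\log(1+3\beta)-u_\star=2\beta-u_\star .$$

Consequently $J(1,u_\star)=6\beta-2u_\star(1+3\beta)=0$, and $J(1,u)\ge0$ for all $u$.

(ii) *Let $s\ge1$.* The bracket in (14) equals $\nu s^2-4us$. If $u\le\nu/2$, it is minimized at $s=1$, and (i) applies. If $u\ge\nu/2$, it is minimized at $s=2u/\nu$, where $J=u^2[f(u)-4\beta/\nu]$. This is nonnegative at $u=\nu/2$ by (i), and it remains so for larger $u$ because $f$ is increasing.

(iii) *Let $s\le1$.* The bracket equals $(\nu-2u)s^2-2us$. If $u\ge\nu/3$, its derivative is nonpositive at both $s=0$ and $s=1$. It is then minimized at $s=1$, and (i) applies. If $u\le\nu/3$, it is minimized at $s=u/(\nu-2u)$, where

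$$J=\frac{u^2}{\nu-2u}\big[(\nu-2u)f(u)-\beta\big].$$

For $j\ge2$, the coefficient of $u^j$ in $(\nu-2u)f(u)$ is $\frac{2\nu}{j+2}-\frac4{j+1}<0$. This function is therefore concave on $[0,1)$. It is at least $\beta$ at $u=0$ by (13), and at $u=\nu/3$ by (i). Hence it is at least $\beta$ on $[0,\nu/3]$. □

The next lemma shows that the harm caused by inaccurate weights never exceeds the large-deviation cost of the data that produced them. We allow $w_k>1$, which is needed for the rescaled policy.

**Lemma 2.** *Let $\Gamma\le\Gamma_M$ and $w\in(0,\infty)^K$. Put $t_k=\min\{w_k,1\}$ and $W=\sum_kt_k$, and suppose that $\tau_b\le\min_kt_k$. Fix a pair $\theta\neq\theta'$ and define*

$$D_k=\tfrac12h(w_kv_k)+\tfrac12w_k(z_k-d_k)^2 .$$

*Then, for all $z_k\in\mathbb R$ and $v_k>0$,*

$$\sum_kD_k+W\sum_k\hat\pi_kd_kz_k\ \ge\ \Phi_{\theta\theta'}(t). \tag{15}$$

*Proof.* Let $r_k=t_k/\hat w_k$. We first consider one agent and drop its index.

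For all $y,q>0$, the inequality $\log(qy)\le qy-1$ gives $h(y)\ge(1-q)y+\log q$. Take $y=wv$ and $q=1+(\hat w-t)/w$. If $w\le1$, then $q=1/r$. If $w>1$, then $q\ge\hat w=1/r$. In both cases,

$$h(wv)\ge(t-\hat w)v-\log r=(r-1)\hat w(S-e)-\log r .$$

Furthermore, $(r-1)(\hat wS-1)\ge0$. Indeed, $\hat wS<1$ forces $\hat w=1$ and hence $r\le1$, while $\hat wS>1$ forces $\hat w=\tau_b$ and hence $r\ge1$. It follows that

$$h(wv)\ge h(r)+\hat w(1-r)e .$$

Define $\tilde D=D+tdz-td^2/2$. Since $w\ge t=\hat wr$,

$$2\tilde D\ge h(wv)+tz^2\ge h(r)+\hat w\big[rz^2+(1-r)e\big].$$

Because $\hat w\max\{1,r\}=\max\{\hat w,t\}\le1$, Lemma 1 yields

$$\tilde D_k\ge\tfrac14\hat w_k(U_k+V_k)^2,\qquad U_k=\kappa d_kz_k,\quad V_k=\frac{r_k-1}{\kappa}. \tag{16}$$

Now regard $k$ as a random index with law $\hat\pi$, and let $\hat W=\sum_k\hat w_k$. Using $4\operatorname{Cov}(U,V)\le\operatorname{Var}(U+V)\le\mathbb E(U+V)^2$, we obtain

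$$\sum_kd_kz_k(t_k-W\hat\pi_k)=\hat W\operatorname{Cov}_{\hat\pi}(U,V)\le\frac14\sum_k\hat w_k(U_k+V_k)^2\le\sum_k\tilde D_k .$$

Substituting the definition of $\tilde D_k$ gives (15). □

*Proof of Theorem 1.* Multiplying the observations and means by $\sqrt{\bar w}$ replaces $\Gamma$ by $\bar w\Gamma$, $w$ by $w/\bar w$, and $x_{k,i}$ by $\bar wx_{k,i}$. If the initial log-belief ratios are also multiplied by $\bar w$, the signs in (4) are unchanged.

We may therefore assume that $\Gamma\le\Gamma_M$, allow $w\in(0,\infty)^K$, and use the notation of Lemma 2. By a union bound over $\theta'$, it suffices to prove that $\mathbb P(\lambda_{k,n}\le0)\le e^{-n\Phi+o(n)}$ under $P_{\theta,w}$, where $\Phi=\Phi_{\theta\theta'}(t)$.

*Step 1: one block.* Write $N=N_b$, and let

$$Y_b=2N\sum_k\hat\pi_kd_kz_k$$

be the $\hat\pi$-weighted sum of the log-likelihood ratios in silent phase $b$. The $Y_b$ are independent and have finite moment generating functions. For all large $b$, Lemma 2 applies. Splitting $N=(N-2)+2$ gives

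$$-\frac{W}{2}Y_b\le-(N-2)\Phi+\sum_k\big[(N-2)D_k+2W|d_kz_k|\big].$$

Put $y_k=w_kv_k$. The variables $z_k\sim G(d_k,1/(Nw_k))$ and $Ny_k\sim\chi^2_{N-1}$ are independent. The joint density of $(z_k,y_k)$ is thus $C_{k,N}\,y_k^{-3/2}e^{-ND_k}$, where $C_{k,N}=O(N)$ by Stirling's formula. Consequently,

$$\mathbb E\,e^{(N-2)D_k+2W|d_kz_k|}=C_{k,N}\int_0^\infty y^{-1/2}e^{1-y}dy\int_{\mathbb R}e^{-w_k(z-d_k)^2+2W|d_kz|}dz=O(N).$$

By independence across agents, there is a constant $C$ such that, for every $b$,

$$\mathbb E\,e^{-WY_b/2}\le CN_b^Ke^{-N_b\Phi}. \tag{17}$$

*Step 2: mixing.* Choose $m$ and $\alpha>0$ such that all entries of $(A^0)^m$ are at least $\alpha$. Since $A^{(b)}\ge\tau_bA^0$ entrywise, Doeblin's bound shows that each column of $(A^{(b)})^b$ is within total variation distance

$$\eta_b=(1-\alpha\tau_b^m)^{\lfloor b/m\rfloor}$$

of $\hat\pi$. The sequence $\eta_b$ is deterministic and tends to zero. Multiplication on the right by any left-stochastic matrix preserves the bound. Hence $|g^{k,n}_{\ell,i}-\hat\pi_\ell|\le\eta_b$ whenever $i$ lies in the silent phase of a block $b$ completed by time $n$.

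*Step 3: all blocks.* Let $B=O(n^{1/3})$ be the number of completed blocks. Their silent phases cover $n-O(n^{2/3})$ steps. Set $\epsilon_i=\eta_b$ in silent phase $b\le B$, and $\epsilon_i=1$ at all other times. Then $\sum_{i\le n}\epsilon_i=o(n)$, and (4) gives

$$\lambda_{k,n}\ge\sum_{b\le B}Y_b-Z_n,\qquad Z_n=\max_\ell|\lambda_{\ell,0}|+\sum_{i\le n}\epsilon_i\sum_\ell|x_{\ell,i}| .$$

For every $u>0$, independence and Jensen's inequality imply

$$\mathbb Ee^{uZ_n}\le e^{u\max_\ell|\lambda_{\ell,0}|}\Big(\mathbb Ee^{u\sum_\ell|x_{\ell,1}|}\Big)^{\sum_i\epsilon_i}=e^{o(n)} .$$

For every $\delta>0$, Markov's inequality and (17) now give

$$\mathbb P(\lambda_{k,n}\le0)\le\mathbb P\Big(\sum_{b\le B}Y_b\le\delta n\Big)+\mathbb P(Z_n\ge\delta n)\le e^{-n(\Phi-W\delta/2)+o(n)}+e^{-u\delta n+o(n)} .$$

Taking $u=\Phi/\delta$ and then letting $\delta\to0$ completes the proof. □

### B. The Threshold for Arbitrary Decision Rules

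Both converses use the following standard change of measure [16].

**Lemma 3.** *Let $R_n$ be a law for the first $n$ observation vectors under which they are independent, each with a law from a fixed finite set of nondegenerate Gaussian distributions. Suppose that*

$$\tfrac1nD_{\mathsf{KL}}(R_n\|P_{\theta,w}^n)\to D<\mathcal E_\theta(w).$$

*Then, with $R_n$-probability tending to one, every agent decides $\theta$ at time $n$.*

*Proof.* Let $F_n$ be the complementary event, and let $D<D'<\mathcal E_\theta(w)$. Then

$$R_n(F_n)\le e^{nD'}P^n_{\theta,w}(F_n)+R_n\Big(\log\frac{dR_n}{dP^n_{\theta,w}}>nD'\Big).$$

The first term vanishes by (5), and the second by Chebyshev's inequality. □

**Theorem 2.** *Under Assumptions 1–2, the following statements hold for every $M\ge2$.*

*(a) If $\Gamma\le1/4$, there is an oracle-optimal decentralized decision rule.*

*(b) For every value $\Gamma>1/4$, there is a model with this value in which no decision rule is oracle-optimal. In that model, if $\mathcal E_\theta(w)\ge\gamma\bar\Phi_\theta(w)$ for all $\theta$ and $w$, then*

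$$\gamma\le\inf_{0<s<1}\Big\{1-s^2-\frac{1+s}{4\Gamma}\log(1-s^2)\Big\}<1. \tag{18}$$

*Proof.* (a) Run a separate binary recursion for each pair of hypotheses, each with its own policy (8)–(10). Each agent selects the hypothesis that wins all its comparisons, if there is one. The claim follows from Theorem 1 with $M=2$ and a union bound.

(b) Let $d=\sqrt{2\Gamma}$. Agents 1 and 2 have mean $d$ under $\theta_1$, mean $-d$ under $\theta_2$, and mean $0$ otherwise. If $M\ge3$, add auxiliary agents with mean $0$ under $\theta_1,\theta_2$ and mean $jd/M$ under $\theta_j$ for $j\ge3$. We give them $w_k=1$, and take enough of them that $\theta_1$ and $\theta_2$ are each other's minimizers in (6).

Fix $s\in(0,1)$ and let $q=(1-s)/(1+s)$. Consider the profiles with $(w_1,w_2)=(1,q)$ and $(w'_1,w'_2)=(q,1)$. Then

$$\bar\Phi_{\theta_1}(w)=\bar\Phi_{\theta_2}(w')=\frac{2\Gamma}{1+s}.$$

Let $R$ be the product of $G(sd,1+s)$ for agent 1, $G(-sd,1+s)$ for agent 2, and $G(0,1)$ for the others. The Gaussian divergence formula gives

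$$D_{\mathsf{KL}}(R\|P_{\theta_1,w})=D_{\mathsf{KL}}(R\|P_{\theta_2,w'})=2\Gamma(1-s)-\tfrac12\log(1-s^2).$$

If this were less than $2\gamma\Gamma/(1+s)$, Lemma 3 would force the decision under $R^n$ to equal both $\theta_1$ and $\theta_2$ with probability tending to one. This proves the first inequality in (18). The expression in braces equals $1-(1-\frac1{4\Gamma})s^2+O(s^3)$, which proves the second. □

**Remark 1.** For $\Gamma>1/2$, taking $1-s^2=1/(2\Gamma)$ in (18) gives $\gamma\le(1+\log2\Gamma)/(2\Gamma)$. For large $\Gamma$, the fraction $\Gamma_M/\Gamma$ in Theorem 1 is therefore within a factor $O(\log\Gamma)$ of the best worst-case guarantee of any decision rule.

### C. The Threshold for Combination Policies

We now show that $\Gamma_\star$ is a limit of the recursion (2)–(3), and not only of our construction. We exclude policies that steer the beliefs by retaining individual samples according to their values.

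**Definition 2.** *A policy is non-selective if, for every $C<\infty$,*

$$\sup\ \mathbb E\,\Big|\sum_{i=j+1}^n g^{k,n}_{\ell,i}\,(\xi_{\ell,i}-\mathbb E\xi_{\ell,i})\Big|=o(n). \tag{19}$$

*The supremum is over $k$, $\ell$, $0\le j<n$, and all laws under which the observations are independent and Gaussian, with absolute means and variances at most $C$.* □

Below, $\|\cdot\|$ denotes the $\ell_1$ norm and its induced matrix norm.

**Lemma 4.** *A policy is non-selective in each of the following cases.*

*(a) Its self-weights are bounded below by a positive constant, and $\sum_{i<n}\|A_{i+1}-A_i\|\le H_n$ for a deterministic sequence $H_n=o(n)$.*

*(b) It has the form $A_i=\pi_i\mathbb 1^\top$, where $\pi_i$ is any function of the observations before time $i$.*

*In particular, the policy (8)–(10) is non-selective.*

*Proof.* In case (b), $g^{k,n}_{\ell,i}$ is the $\ell$th entry of $\pi_i$. The terms in (19) are martingale differences, so the expectation is $O(\sqrt n)$.

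In case (a), write $A_i=aI+(1-a)B_i$ with a fixed $a\in(0,1)$ and $B_i$ left-stochastic. The binomial expansion gives $\|A_i^{m+1}-A_i^m\|\le\delta_m$. Here $\delta_m\to0$ is the $\ell_1$ distance between the binomial laws with $m+1$ and $m$ trials and parameter $a$.

Let $g_i$ be column $k$ of $A_i\cdots A_n$. For $i<n-m$, we have $g_i-g_{i+1}=(A_i-I)A_{i+1}\cdots A_{i+m}\,g_{i+m+1}$. Replacing each of the $m$ middle factors by $A_i$ gives

$$\|g_i-g_{i+1}\|\le\delta_m+2m\sum_{j=i}^{i+m-1}\|A_{j+1}-A_j\| .$$

Hence

$$\sum_{i<n}\|g_i-g_{i+1}\|\le H'_n:=\inf_m\{n\delta_m+2m^2H_n+2m\}=o(n).$$

Divide the sum in (19) into segments of length $N$, and freeze the weight at its first value in each segment. The frozen sum has expected absolute value at most $(n/N+1)\sqrt{CN}$. By the Cauchy–Schwarz inequality, the expected error due to freezing is at most $\sqrt{NH'_n}\sqrt{Cn}$. Dividing by $n$ and letting first $n$ and then $N$ tend to infinity proves (19).

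Finally, the policy (8)–(10) has $a_{kk}\ge a^0_{kk}$ and changes its matrix $O(n^{1/3})$ times by time $n$. □

The next lemma limits how fast a policy with an optimal exponent may move away from a hypothesis. If it moves faster, a short period of misleading data creates an error that takes too long to correct.

**Lemma 5.** *Consider a non-selective policy with $\mathcal E_\theta(w)\ge\Phi_{\theta\theta'}(w)$, and suppose that $d_k\ne0$ for every $k$ for the pair $(\theta,\theta')$. Let $R$ be a product of nondegenerate Gaussian laws, and let $\alpha>0$. If $R^n(\max_k\lambda_{k,n}\le-\alpha n)\to1$, then*

$$\frac\alpha2\sum_kw_k\ \le\ D_{\mathsf{KL}}(R\|P_{\theta,w})-\Phi_{\theta\theta'}(w). \tag{20}$$

*Proof.* Write $\Phi=\Phi_{\theta\theta'}(w)$ and $W=\sum_kw_k$. Fix $0<\alpha'<\alpha$ and $\eta>0$, and let $T=\alpha'/\eta$. Under the law

$$R'=\prod_kG\Big(c_k+\frac{\eta}{2d_k},\frac1{w_k}\Big),$$

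every agent's log-likelihood ratio has the same mean $\eta$. Also,

$$D_{\mathsf{KL}}(R'\|P_{\theta,w})=\sum_k\frac{w_k}2\Big(d_k-\frac\eta{2d_k}\Big)^2=\Phi-\frac{W\eta}2+O(\eta^2).$$

Draw the first $n$ observation vectors from $R$ and the next $\lfloor Tn\rfloor$ from $R'$. The beliefs at time $n$ depend only on the first part. Since the effective weights sum to one, (19) shows that the second part adds $\eta Tn+o(n)$, in probability, to a convex combination of the $\lambda_{\ell,n}$.

Every final log-belief ratio is therefore at most $-(\alpha-\alpha')n+o(n)$. With probability tending to one, no agent decides $\theta$. By Lemma 3, this requires

$$D_{\mathsf{KL}}(R\|P_{\theta,w})+T\Big(\Phi-\frac{W\eta}2+O(\eta^2)\Big)\ge(1+T)\Phi .$$

Letting $\eta\to0$ with $T\eta=\alpha'$, and then $\alpha'\to\alpha$, gives (20). □

**Remark 2.** Lemma 5 extends to data-dependent policies the tension between belief speed and error exponent noted in [5]. Let $M=2$, let all $d_k\ne0$, and take $R=P_{\theta',w}$, whose divergence from $P_{\theta,w}$ is $4\Phi$. A non-selective policy with $\mathcal E_\theta(w)\ge\Phi$ cannot make all agents reject $\theta$ under $\theta'$ at a rate above $6\Phi/W$. The fixed Perron vector $\pi\propto w$ gives the rate $4\Phi/W$.

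With a third hypothesis, the network can be forced to exceed the limit (20).

**Theorem 3.** *For every $M\ge3$ and every $\Gamma_0>\Gamma_\star$, there is a model satisfying Assumption 1 with $\Gamma\le\Gamma_0$ in which no non-selective policy is oracle-optimal. This holds on every graph satisfying Assumption 2, and for policies that use the observations of all agents.*

*Proof.* *Step 1: the model.* Choose $d>0$ with $\beta<d^2<2\Gamma_0$, and put $r=1/(1+3d^2)$. Since $d^2>\beta$,

$$\tfrac12h(r)+\tfrac32rd^2=\tfrac12\log(1+3d^2)<d^2 .$$

We can therefore choose $K$ large, and then $\delta\in(0,d)$ small, so that $(d+(M-2)\delta)^2\le2\Gamma_0$, $\delta<1$, and

$$\frac{h(r)}2+\big(r+(K-1)\delta^2\big)\frac{(2d+\delta)^2-d^2}{2}\ <\ \frac{K-1+r}{K+1}\,d^2 . \tag{21}$$

Let $s_1=1$ and $s_k=\delta$ for $k\ge2$, and define

$$m_k(\theta_1)=s_kd,\qquad m_k(\theta_j)=-s_k\big(d+2(j-2)\delta\big),\quad j\ge2 .$$

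Then $\Gamma\le\Gamma_0$. For every noise profile, the minimizer in (6) is $\theta_2$ when the truth is $\theta_1$, and it is $\theta_3$ when the truth is $\theta_2$. Suppose that a non-selective policy is oracle-optimal.

*Step 2: optimality under $\theta_2$ forces weight on agent 1.* Put $p=1/(K+1)$, $q_1=1-p$, and $q_k=-p$ for $k\ge2$. For small $\zeta>0$, let

$$R=\prod_kG\Big(-s_k(d+\delta)+\frac{\zeta q_k}{2s_k\delta},\,1\Big).$$

For the pair $(\theta_2,\theta_3)$, the log-likelihood ratio of agent $k$ has mean $\zeta q_k$ under $R$. Since $\sum_kq_k=p$,

$$D_{\mathsf{KL}}(R\|P_{\theta_2,\mathbb 1})=\bar\Phi_{\theta_2}(\mathbb 1)-\frac{\zeta p}2+O(\zeta^2)<\bar\Phi_{\theta_2}(\mathbb 1)$$

for small $\zeta$. By Lemma 3, all agents prefer $\theta_2$ to $\theta_3$ with $R^n$-probability tending to one.

Let $\bar g_{k,n}=\frac1n\sum_{i\le n}g^{k,n}_{1,i}$ be the average weight of the data of agent 1 in the belief of agent $k$. By (4) and (19), the log-belief ratio for $(\theta_2,\theta_3)$ is $n\zeta(\bar g_{k,n}-p)+o(n)$ in probability. Hence, in probability under $R^n$,

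$$\min_k\bar g_{k,n}\ge p-o(1). \tag{22}$$

*Step 3: this weight violates optimality under $\theta_1$.* For the pair $(\theta_1,\theta_2)$, the log-likelihood ratio of agent $k$ has mean $-2s_k^2d(d+\delta)+O(\zeta)$ under $R$. For small $\zeta$, this mean is negative for all agents and strictly below $-2d^2$ for agent 1.

The effective weights are the same as in Step 2. Thus (4), (19), and (22) imply that, for this pair,

$$R^n\Big(\max_k\lambda_{k,n}\le-2d^2pn\Big)\to1 .$$

Apply Lemma 5 with $\alpha=2d^2p$ and $w=(r,1,\dots,1)$ to obtain

$$\frac{K-1+r}{K+1}\,d^2\le D_{\mathsf{KL}}(R\|P_{\theta_1,w})-\Phi_{\theta_1\theta_2}(w).$$

As $\zeta\to0$, the right side converges to the left side of (21). This is a contradiction. □

## IV. Numerical Examples

The following values are evaluations of closed-form expressions, not simulation results.

*The network of [5].* The ten-agent, three-hypothesis model in [5, Table I] has $\Gamma=0.3^2/8=0.01125$, well below $\Gamma_\star$. By [5, Lemma 1], a fixed Perron vector $\pi$ has exponent

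$$\min_{\theta'\neq\theta}\frac{(\sum_k\pi_kd_k^2)^2}{2\sum_k\pi_k^2d_k^2/w_k}.$$

Under $\theta_1$ and the noise levels of that table, doubly-stochastic policies give $0.0089$, while $\bar\Phi_{\theta_1}(w)=0.0185$. By Theorem 1, the local policy reaches the latter value without knowing any noise level.

*Inverse sample variances.* The correction $e_k$ cannot be dropped, however small $\Gamma$ is. Take $K$ agents with means $d$ under $\theta_1$ and $-d$ under $\theta_2$. Let $w=(1,\dots,1,K^{-2})$, and run (9)–(10) with $e_k=0$.

Let $R$ assign $G(d,1)$ to the first $K-1$ agents and $G(-Kd,1)$ to the last. Under $R$, all sample variances tend to one, so the average effective weights tend to $1/K$. By Lemma 4, $\lambda_{k,n}/n\to-2d^2/K<0$ in probability. Lemma 3 then gives

$$\mathcal E_{\theta_1}(w)\le D_{\mathsf{KL}}(R\|P_{\theta_1,w})=\tfrac12h(K^{-2})+\Gamma(1+1/K)^2\le\log K+4\Gamma .$$

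With the correction (8), the exponent is at least $(K-1)\Gamma$ whenever $\Gamma\le1/4$.

*A model between the thresholds.* In the proof of Theorem 3, take $M=3$, $K=30$, $d=0.7$, and $\delta=0.001$. Then $\Gamma\approx0.2457$, and the two sides of (21) are approximately $0.4527$ and $0.4648$. Three binary recursions are oracle-optimal for this model, but no non-selective policy is. The obstruction remains even if all noise levels except $\varepsilon_1$ are known to be zero and $\varepsilon_1$ is known to be either $0$ or $1.47$.

## V. Conclusions

We determined when the optimized error exponent of Gaussian social learning can be guaranteed without knowledge of the noise levels. A local adjustment of the combination weights suffices up to $1/4$ nat per agent for two hypotheses, and up to $\Gamma_\star=0.1906\ldots$ for three or more. The first threshold is sharp for all decision rules. The second is sharp for non-selective policies: the weight needed to separate two close hypotheses can make the network reject a third one too quickly.

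These thresholds are worst-case statements about exact attainment of the exponent, and particular models above them may still admit oracle-optimal policies. The size of the loss between the thresholds, the power of selective policies, and the corresponding thresholds for non-Gaussian noise remain open.
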